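\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, left=2cm, right=2cm, top=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\title{A sharp spectral threshold for Hermite kernel feedback\\ on the infinite time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Hermite kernel method of Ehring and Haasdonk interpolates the value function of an optimal control problem on a possibly low-dimensional set of optimal trajectories. Its feedback is known to converge on finite time intervals. We determine when the convergence is uniform in time and robust to perturbations of the initial state. We assume exact data, a smooth problem with a smooth value function and a nondegenerate state cost, and a kernel with native space $H^{\nu+N/2}(\R^N)$, $\nu>2$. Let the optimal closed loop be smoothly conjugate to a diagonalizable linear system with decay rates $\lambda_1\le\dots\le\lambda_N$, and let the initial states form a small generic patch of dimension $1\le d<N$. Then such convergence holds for all problems with this closed loop if and only if
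\[
\lambda_N\le(\nu-1)\lambda_{d+1}+\tfrac12\textstyle\sum_{i=1}^{d}(\lambda_{d+1}-\lambda_i).
\]
This follows from a geometric criterion for arbitrary compact sets of initial states. We also give a linear-quadratic problem in $\R^3$ and a curve of initial states for which every sufficiently accurate surrogate with the $C^4$ Wendland kernel fails to steer some state of the curve to the target.
\end{abstract}

\section{Introduction}
A stabilizing feedback has to work for an unlimited time, whereas the data from which it is learned may describe only a small part of the state space. We study this mismatch for the optimal control problem (OCP)
\begin{gather}
\min_{\bu}\int_0^\infty r(\bx(t))+\bu(t)^\top R\,\bu(t)\,\mathrm{d}t\\
\text{subject to }\dot\bx(t)=f(\bx(t))+g(\bx(t))\bu(t)\text{ and }\bx(0)=x_0\in\R^N,
\end{gather}
where $R$ is positive definite and the target state is zero. The minimal cost $v(x_0)$ defines the value function (VF), and the optimal feedback is $-\frac12R^{-1}g^\top\nabla v$.

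\medskip\noindent
Data-based methods avoid solving the Hamilton-Jacobi-Bellman (HJB) equation on a grid. They fit a model to values and gradients of $v$ obtained from open-loop solutions \cite{AKK,NGK21}. Ehring and Haasdonk \cite{EH} use Hermite kernel interpolation for this purpose. They sample only the closure $\cT(\cA)$ of the optimal trajectories that start in a compact set $\cA$, and the possibly small dimension of $\cT(\cA)$ is their argument against the curse of dimensionality. They prove that the surrogate controlled trajectories converge on every interval $[0,T]$, with constants that grow exponentially in $T$ \cite[Theorem 6]{EH}.

Stability on $[0,\infty)$, however, depends on the feedback gain at the origin in all $N$ directions, including those transversal to $\cT(\cA)$. The data contain no such derivatives. On the other hand, the optimal trajectories reach the origin along curved paths, and a sufficiently smooth function cannot vanish on these paths without being flat at the origin. This leads to our question: \emph{how smooth must the kernel be, for a given dimension of $\cA$, so that the data on $\cT(\cA)$ enforce a stabilizing feedback?}

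\medskip\noindent
That accurate models can fail to stabilize was observed numerically for neural networks in \cite{NGK22}, where the Riccati gain is therefore built into the model. The kernel method of \cite{HV} likewise prescribes the Hessian at the origin, and in \cite{GAHKK} Hessians are added to the training data. The kernel recovery in \cite{EAH} imposes the HJB equation on a full-dimensional domain. For imitation learning with unknown dynamics, it is shown in \cite{SPJ} that errors can compound exponentially, and that this does not happen if the demonstrations have a sufficiently spread density. These results do not decide when first-order data on a low-dimensional set already determine the gain.

A second line of work concerns identifiability. A linear system is determined by a trajectory that lies in no proper subspace \cite{SRS}, and the continuous and analytic classes are studied in \cite{SZS}. For finite smoothness, Spallek \cite{Spallek} and Izumi \cite{Izumi} give sufficient conditions under which the values on a closed set determine derivatives at a point. We take from \cite{Izumi} the idea of using unisolvent sets that accumulate at the point. It is also well known that ratios of decay rates limit the smoothness of slow invariant manifolds \cite{CFL,HKLA}. Here we need the exact Sobolev exponent, including the borderline case, for a cusp-shaped piece of such a manifold.

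\medskip\noindent
We work with smooth nondegenerate problems and Sobolev kernels of smoothness $\nu>2$ (Assumptions \ref{ass:ocp} and \ref{ass:kernel}). We attach to $\cA$ a subspace $W$ on which the data determine the gain. The method converges uniformly in time, also from perturbed initial states, for all problems with a given closed loop exactly if $W=\R^N$. For smoothly linearizable closed loops with diagonalizable linear part (Assumption \ref{ass:lin}) and small generic $d$-dimensional patches $\cA$, the space $W$ consists of the modes whose decay rate is at most $\Lambda_{d+1}$, where
\begin{align}\label{eq:Lambda}
\Lambda_p:=(\nu-1)\lambda_p+\tfrac12\vartheta_p,\qquad \vartheta_p:=\sum_{i=1}^p(\lambda_p-\lambda_i).
\end{align}
The state dimension does not enter this formula. For the kernel used in \cite{EH} we have $\nu=5/2$, and for a single generic trajectory of a nonresonant system the condition reads $\lambda_N\le\frac32\lambda_1$.

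\medskip\noindent
Section \ref{sec:back} fixes the setting. The space $W$ is introduced and computed in Section \ref{sec:info}, and Section \ref{sec:conv} contains the two convergence theorems. In Section \ref{sec:model}, a model problem shows that the estimate of \cite{EH} can fail for $T=\infty$. We conclude in Section \ref{sec:concl}.

\section{Background on optimal control and Hermite kernel surrogates}\label{sec:back}
Throughout, smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, $B_\rho$ is the open ball of radius $\rho$ around zero, and constants $C$ may change from line to line.

\subsection*{Optimal closed-loop control}
Let $G:=gR^{-1}g^\top$. The feedback generated by a function $s$ gives the vector field $h_s:=f-\frac12G\nabla s$, whose trajectory from $y$ we denote by $\bx_s(t;y)$. The optimal closed loop is $h:=h_v$, with flow $\varphi_t$.

\begin{assumption}\label{ass:ocp}
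The functions $f,g,r$ are smooth on $\R^N$, $f(0)=0$, $r(0)=0$ and $r(x)\ge c\min\{1,|x|^2\}$ for some $c>0$. On an open set $\Omega\ni0$, the VF is smooth and solves the HJB equation
\begin{align}\label{eq:HJB}
-\nabla v\cdot h=r+\tfrac14\nabla v^\top G\nabla v.
\end{align}
For $x\in\Omega$, the trajectory $\varphi_t(x)$ stays in $\Omega$ for all $t\ge0$ and tends to zero.
\end{assumption}

\noindent With $u^*:=-\frac12R^{-1}g^\top\nabla v$, every controlled trajectory satisfies
\begin{align}\label{eq:square}
\tfrac{\mathrm d}{\mathrm dt}v(\bx)+r(\bx)+\bu^\top R\bu=(\bu-u^*(\bx))^\top R\,(\bu-u^*(\bx))
\end{align}
while it is in $\Omega$. Hence $\varphi_t(x)$ is the unique optimal trajectory from $x\in\Omega$. Let $A:=Dh(0)$ and $P:=\frac12D^2v(0)\succeq0$. Equation \eqref{eq:HJB} gives $A^\top P+PA\preceq-cI$, so $P$ is positive definite and $A$ is Hurwitz. For a non-empty compact set $\cA\subset\Omega$, the set
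\[
\cT=\cT(\cA)=\{0\}\cup\bigcup_{t\ge0}\varphi_t(\cA)
\]
is therefore a compact subset of $\Omega$. After a fixed time, the flow has carried $\cT$ into an ellipsoid on which it contracts a Lyapunov norm. Thus the maps $\varphi_t$, $t\ge0$, have a common Lipschitz constant on $\cT$.

\subsection*{Hermite kernel interpolation}
\begin{assumption}\label{ass:kernel}
The reproducing kernel Hilbert space $\mathcal H_k$ of the kernel $k$ is $H^\sigma(\R^N)$, with an equivalent norm $\norm{\cdot}_k$, where $\sigma=\nu+N/2$ and $\nu>2$.
\end{assumption}

\noindent The Wendland kernel of class $C^{2m}$, $m\ge2$, satisfies this with $\nu=m+\frac12$ \cite[Theorem 10.35]{Wendland}. By the Sobolev embedding, $\norm{\cdot}_k$ bounds all derivatives up to order two uniformly. Functions in $H^{\sigma-1}$ have a bounded and uniformly continuous gradient.

For a set $X$, let $V_X$ be the closed span of the Riesz representers of the values and first partial derivatives at the points of $X$. For finite $X\subset\Omega$, these functionals are linearly independent, and $s_X\in V_X$ denotes the function with the same values and gradients as $v$ on $X$. We call $s=s_X$ a \emph{surrogate} if $X\subset\cT$, and measure its accuracy by
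\[
\epsilon(s):=\max_{\cT}\big(|v-s|+|\nabla v-\nabla s|\big).
\]
Fix $\tilde v\in C_c^\infty(\R^N)$ with $\tilde v=v$ near $\cT$. A surrogate $s_X$ is the orthogonal projection of $\tilde v$ onto $V_X$. We write $s_\infty$ for the projection of $\tilde v$ onto $V_\cT$, and
\[
\cN:=V_\cT^\perp=\{e\in\mathcal H_k\mid e=0\text{ and }\nabla e=0\text{ on }\cT\}.
\]

Algorithm 1 of \cite{EH} produces a union $\mathcal D\subset\cT$ of $\{0\}$ and finitely many complete forward trajectories, such that every point of $\cA$ is within $\epsilon_{\mathrm{tol,d}}$ of $\mathcal D$. Algorithm 2 of \cite{EH} then selects centers in $\mathcal D$ until $|v-s|+|\nabla v-\nabla s|\le\epsilon_{\mathrm{tol,f}}$ on $\mathcal D$. Our results hold for every choice of centers, and the next lemma connects them with these algorithms.

\begin{lemma}\label{lem:limit}
Let Assumptions \ref{ass:ocp} and \ref{ass:kernel} hold. The output $s$ of the two algorithms satisfies $\epsilon(s)\le C\epsilon_{\mathrm{tol,d}}+\epsilon_{\mathrm{tol,f}}$. Moreover, any sequence of surrogates with $\epsilon(s_n)\to0$ converges to $s_\infty$ in $\mathcal H_k$, and hence in $C^2$.
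\end{lemma}
\begin{proof}
Since $\norm{\tilde v-s}_k\le\norm{\tilde v}_k$, the pointwise error has a Lipschitz constant independent of $s$. The set $\mathcal D$ is forward invariant and the $\varphi_t$ are uniformly Lipschitz, so every point of $\cT$ is within $C\epsilon_{\mathrm{tol,d}}$ of $\mathcal D$. This gives the first claim. For the second, note that $\norm{s_n}_k\le\norm{s_\infty}_k$. Every weak limit point lies in $V_\cT$ and has the values and gradients of $v$ on $\cT$, so it equals $s_\infty$. Weak convergence and the norm bound imply strong convergence.
\end{proof}

\section{On the information contained in Hermite data}\label{sec:info}
Assumptions \ref{ass:ocp} and \ref{ass:kernel} are in force from now on.

\subsection*{The identified subspace}
The central object is
\[
W=W(\cA):=\{w\in\R^N\mid w\cdot\nabla\phi(0)=0\text{ for all }\phi\in H^{\sigma-1}(\R^N)\text{ with }\phi=0\text{ on }\cT\}.
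\]
The gradients $\nabla\phi(0)$ in this definition form the space $W^\perp$. So $W\ne\R^N$ means that, near zero, $\cT$ lies in a hypersurface defined by an $H^{\sigma-1}$ function.

Sobolev regularity is preserved by smooth cutoffs and smooth changes of variables. Hence $W$ depends only on the germ of $\cT$ at zero, and a smooth local diffeomorphism that fixes zero acts on $W$ by its differential. Since $\varphi_t(\cT)\subset\cT$, we get $e^{tA}W=W(\varphi_t(\cA))\subset W$. Comparing dimensions gives
\begin{align}\label{eq:inv}
AW\subset W\quad\text{and}\quad W(\varphi_t(\cA))=W(\cA)\quad\text{for }t\ge0.
\end{align}
The data determine the Hessian at zero on $W$, and they leave the remaining block completely free:

\begin{proposition}\label{prop:hess}
We have $\{D^2e(0)\mid e\in\cN\}=\{S\in\R^{N\times N}\mid S=S^\top,\ SW=0\}$.
\end{proposition}
\begin{proof}
For $e\in\cN$, each $\partial_ie\in H^{\sigma-1}$ vanishes on $\cT$, so $D^2e(0)W=0$. Conversely, the right-hand side is spanned by the matrices $\xi\xi^\top$ with $\xi=\nabla\phi(0)$, where $\phi\in H^{\sigma-1}$ vanishes on $\cT$. The function $\phi^2$ has the required Taylor expansion but lacks one derivative. We recover it by inserting cutoffs into the telescoping sum of Meyer \cite{Meyer}.

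Let $\phi_j$, $j\ge0$, be the Littlewood--Paley low-pass parts of $\phi$, so that $d_j:=\phi_{j+1}-\phi_j$ has frequencies of size between $2^j$ and $2^{j+2}$. Since $\nabla\phi$ is bounded and uniformly continuous, $\nabla\phi_j\to\nabla\phi$ uniformly, and for some $C_0>0$,
\[
\norm{\phi_j-\phi}_\infty\le C_02^{-j},\qquad \norm{\partial^\alpha\phi_j}_\infty\le C_\alpha2^{j(|\alpha|-1)}\ \ (|\alpha|\ge1),\qquad \norm{D^2\phi_j}_\infty=o(2^j).
\]
Furthermore, $c_j:=2^{j(\sigma-1)}\norm{d_j}_{L^2}$ is square summable. Take $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-2C_0,2C_0]$ and put
\[
e_j:=\chi(2^j\phi_j)\,(\phi_{j+1}^2-\phi_j^2)=m_jd_j,\qquad m_j:=\chi(2^j\phi_j)\,(2\phi_j+d_j).
\]
On the support of $\chi(2^j\phi_j)$ we have $|2\phi_j+d_j|\le C2^{-j}$. The chain and product rules thus give $\norm{\partial^\alpha m_j}_\infty\le C_\alpha2^{j(|\alpha|-1)}$ for all $\alpha$, including $\alpha=0$. It follows that $\norm{e_j}_{H^l}\le C_l2^{j(l-\sigma)}c_j$ for integers $l\ge0$, and by interpolation for real $l\ge0$. For $i\le j$,
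\[
|\langle e_i,e_j\rangle_{H^\sigma}|\le\norm{e_i}_{H^{\sigma+1}}\norm{e_j}_{H^{\sigma-1}}\le C2^{i-j}c_ic_j.
\]
The right-hand side is summable over $i\le j$, so $e:=\phi_0^2+\sum_{j\ge0}e_j$ converges in $H^\sigma$ and in $C^2$.

At $x\in\cT$ we have $|2^j\phi_j(x)|\le C_0$ for all $j$. Hence $\phi_0^2+\sum_{j<J}e_j=\phi_J^2$ in a neighborhood of $x$ that depends on $J$. Differentiating at $x$ and letting $J\to\infty$ gives $e(x)=0$, $\nabla e(x)=0$ and $D^2e(x)=2\nabla\phi(x)\nabla\phi(x)^\top$, because $\phi_J(x)D^2\phi_J(x)\to0$. So $e\in\cN$ and $D^2e(0)=2\xi\xi^\top$.
\end{proof}

\subsection*{Rich and thin sets of initial states}
To compute $W$, we need a further assumption.

\begin{assumption}\label{ass:lin}
The matrix $A$ is diagonalizable over $\mathbb C$. There is a smooth diffeomorphism $\Psi$ of $\Omega$ onto an open set with $\Psi(0)=0$, $D\Psi(0)=I$ and $\Psi\circ\varphi_t=e^{tA}\Psi$ for $t\ge0$.
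\end{assumption}

\noindent Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $A$, ordered such that the decay rates $\lambda_i:=-\operatorname{Re}\mu_i$ are nondecreasing. For linear-quadratic problems, $\Psi$ is the identity. In general, Sternberg's theorem \cite{Sternberg} provides $\Psi$ near zero if $\mu_j\ne\alpha\cdot\mu$ for all $j$ and all $\alpha\in\mathbb N_0^N$ with $|\alpha|\ge2$. The formula $\Psi=e^{-tA}\Psi\circ\varphi_t$ then extends it to $\Omega$.

We write $E_\lambda$, $E_{<\lambda}$ and $E_{\le\lambda}$ for the real spectral subspaces of $A$ with the indicated decay rates. For the rest of this section we use linear coordinates in which $A$ is normal. Then the $E_\lambda$ are mutually orthogonal, and $e^{\lambda t}e^{tA}$ is an isometry of $E_\lambda$. The space $W$ does not change if $\cT$ is replaced by $\cM:=\Psi(\cT)$. We have $e^{tA}\cM\subset\cM$ for $t\ge0$, and we fix $R_0$ with $\cM\subset B_{R_0}$. For $1\le p\le N$ we define two properties.

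\begin{itemize}
\item Let $E=E_{<\lambda_p}$. The set $\cA$ is \emph{$p$-rich} if there are an open ball $U$ of $E$ (with $U=\{0\}$ if $E=\{0\}$) and a constant $C$ such that
\begin{align}\label{eq:rich}
\max_{z\in E^\perp,\,|z|\le1}|Q(z)|\le C\sup\{|Q(z)|\mid z\in E^\perp,\ y+z\in\cM\}
\end{align}
for all $y\in U$ and all polynomials $Q$ on $E^\perp$ of degree less than $\sigma-1$.
\item Let $E=E_{\le\lambda_p}$. The set $\cA$ is \emph{$p$-thin} if $\cM\setminus\{0\}$ lies in the graph of a smooth map $F:E\setminus\{0\}\to E^\perp$ with $F(e^{tA}y)=e^{tA}F(y)$ for all $t\in\R$.
\end{itemize}

\noindent Typically, both hold with $p=\dim\cA+1$. Let $\mathbb B$ be the closed unit ball of $\R^d$. A property holds for \emph{generic} $a\in C^\infty(\mathbb B,\Omega)$ if it holds on a countable intersection of open dense subsets of this Baire space.

\begin{lemma}\label{lem:generic}
Let Assumption \ref{ass:lin} hold.
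\begin{enumerate}
\item[(a)] If all coordinates of $\Psi(x_0)$ in a complex eigenbasis of $A$ are nonzero, then $\{x_0\}$ is $1$-thin. It is also $1$-rich if, in addition, the numbers $\alpha\cdot\mu$ with $|\alpha|<\sigma-1$ are pairwise distinct.
\item[(b)] Let $1\le d<N$. For generic $a$, the set $a(\eta\mathbb B)$ is $(d+1)$-rich for all $\eta\in(0,1]$ and $(d+1)$-thin for all sufficiently small $\eta>0$. If $2d+2\le N$, then also $a(\mathbb B)$ is $(2d+2)$-thin.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b:=\Psi\circ a$, and regard (a) as the case $d=0$. Let $\pi$ be the orthogonal projection onto the respective space $E$.

We start with thinness. Let $\Sigma$ be the unit sphere of $E=E_{\le\lambda_p}$, so $\dim\Sigma\ge p-1$. The map $(t,\omega)\mapsto e^{tA}\omega$ is a diffeomorphism from $\R\times\Sigma$ onto $E\setminus\{0\}$. For $p>d$, the maps $b$ for which $\pi b$ has no zero form an open dense set. For these we write $\pi b(\theta)=e^{t(\theta)A}\omega(\theta)$. If $\omega$ is an embedding of $\eta\mathbb B$, then $\omega(\theta)\mapsto e^{-t(\theta)A}(I-\pi)b(\theta)$ extends to a smooth map $F$ on $\Sigma$. Setting $F(e^{tA}\omega):=e^{tA}F(\omega)$ shows that $a(\eta\mathbb B)$ is $p$-thin. For $d=0$ the embedding condition is empty. For $p=d+1$, injectivity of $D\omega(0)$ is open and dense, and it gives an embedding for small $\eta$. For $p=2d+2$ we have $\dim\Sigma\ge2d+1$, so the embeddings of $\mathbb B$ are open and dense by Whitney's theorem.

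For richness in (a), we have $E=\{0\}$. In eigencoordinates, a polynomial $Q(x)=\sum c_\alpha x^\alpha$ takes the values $\sum c_\alpha b^\alpha e^{t\alpha\cdot\mu}$ along the trajectory. These vanish identically only for $Q=0$. So $\max_\cM|Q|$ is a norm on a finite-dimensional space, which gives \eqref{eq:rich}.

For richness in (b), it suffices to treat each $\eta=1/n$, as supersets of rich sets are rich. Now $E=E_{<\lambda_{d+1}}$ has dimension at most $d$. Consider the following condition on $b$. There are finitely many points $(t_j,\theta_j)$ with $t_j>0$ and $|\theta_j|<\eta$ at which $(t,\theta)\mapsto\pi e^{tA}b(\theta)$ is a submersion with a common value $y_0$, and the points $z_j:=(I-\pi)e^{t_jA}b(\theta_j)$ are unisolvent for the polynomials in \eqref{eq:rich}. By the implicit function theorem, this condition is open in $b$. By the same theorem, the fiber of $\cM$ over each $y$ near $y_0$ contains a small perturbation of the points $z_j$, which implies \eqref{eq:rich}.

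It remains to prove density. After a small perturbation, $\pi b$ is a submersion at $0$, and $\pi b(0)\ne0$ if $E\ne\{0\}$. Choose as many distinct times $t_j$ close to $1$ as the dimension of the polynomial space. Solve $\pi b(\theta_j)=e^{(1-t_j)A}\pi b(0)$ with $\theta_j$ close to $0$. The $\theta_j$ are distinct if $E\neq\{0\}$, and otherwise we choose them so. Small bump functions now move the values $(I-\pi)b(\theta_j)$ independently without changing $\pi b$. Since unisolvent tuples are dense, the condition can be achieved.
\end{proof}

\subsection*{A spectral formula}
The number $\Lambda_p$ from \eqref{eq:Lambda} arises as follows. At time $t$, the set $\cM$ is a sheet with side lengths $e^{-\lambda_1t},\dots,e^{-\lambda_pt}$, which has wrinkles of height $e^{-\lambda t}$ in the direction of a fast space $E_\lambda$. Following these wrinkles on a ball of radius $\delta=e^{-\lambda_pt}$ costs $e^{-\lambda t}\delta^{1-\nu}$ in the $H^{\sigma-1}$ norm. The sheet meets about $e^{\vartheta_pt}$ disjoint balls of this size, and the squared norms add up. So the total cost is $e^{(\Lambda_p-\lambda)t}$. The next proof makes this precise.

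\begin{theorem}\label{thm:W}
Let Assumptions \ref{ass:ocp}--\ref{ass:lin} hold. If $\cA$ is $p$-rich, then $W\supset E_{\le\Lambda_p}$. If $\cA$ is $p$-thin, then $W\subset E_{\le\Lambda_p}$.
\end{theorem}
\begin{proof}
Note that $\Lambda_p>\lambda_p$, because $\nu>2$.

\emph{Rich sets.} Let $E=E_{<\lambda_p}$, and let $\phi\in H^{\sigma-1}$ vanish on $\cM$. Denote by $|\phi|_O$ the $H^{\sigma-1}$ seminorm on an open set $O$, in the Slobodeckij form for fractional order. Its square is superadditive over disjoint sets, and $|\phi|_{B_\rho}\to0$ as $\rho\to0$.

Let $t$ be large and $\delta:=e^{-\lambda_pt}$. Let $U'$ be the ball concentric with $U$ with half its radius. The volume of $e^{tA}U'$ in $E$ is a fixed multiple of $\delta^{\dim E}e^{\vartheta_pt}$. A maximal separated subset therefore provides at least $C^{-1}e^{\vartheta_pt}$ disjoint balls of $\R^N$ with radius $(R_0+1)\delta$ and centers in $e^{tA}U'$. All of them lie within distance $Ce^{-\lambda_1t}$ of zero. Hence one of these balls $O$, with center $x_t=e^{tA}y_t$ and $y_t\in U'$, satisfies
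\[
|\phi|_O=o(e^{-\vartheta_pt/2})\qquad\text{as }t\to\infty.
\]
On the unit ball, the seminorm bounds the $H^{\sigma-1}$ distance to the polynomials of degree less than $\sigma-1$ \cite{DS}. The Sobolev embedding and scaling thus give such a polynomial $q$ with
\begin{align}\label{eq:BH}
\beta_t:=\sup_O|\phi-q|+\delta\sup_O|\nabla\phi-\nabla q|\le C\delta^{\nu-1}|\phi|_O=o(e^{-\Lambda_pt}).
\end{align}
Define $Q(y,z):=q(x_t+\delta y+e^{tA}z)$ for $y\in E$ and $z\in E^\perp$. Since $\delta e^{-tA}\to0$ on $E$, the point $y':=y_t+\delta e^{-tA}y$ lies in $U$ for all $|y|\le1$ once $t$ is large. If $y'+z\in\cM$, then $|e^{tA}z|<R_0\delta$ and
\[
x_t+\delta y+e^{tA}z=e^{tA}(y'+z)\in\cM\cap O.
\]
There $\phi$ vanishes, so $|Q(y,z)|\le\beta_t$. Applying \eqref{eq:rich} to $Q(y,\cdot)$ shows that $|Q(y,z)|\le C\beta_t$ for all $|y|,|z|\le1$. By the equivalence of norms on polynomials of bounded degree, $|\nabla Q(0,0)|\le C\beta_t$.

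Let $w\in E_\lambda$ be a unit vector with $\lambda\le\Lambda_p$. If $\lambda<\lambda_p$, then $w=\delta y$ with $y\in E$ and $|y|=e^{\lambda_pt}$. Otherwise $w=e^{tA}z$ with $z\in E^\perp$ and $|z|=e^{\lambda t}$. In both cases, $|w\cdot\nabla q(x_t)|\le C\beta_te^{\Lambda_pt}$. Together with \eqref{eq:BH}, this gives $w\cdot\nabla\phi(x_t)\to0$. As $x_t\to0$, we obtain $w\cdot\nabla\phi(0)=0$, so $w\in W$.

\emph{Thin sets.} Let $E=E_{\le\lambda_p}$, and let $\xi\in E_\lambda$ with $\lambda>\Lambda_p$. We have to show that $\xi\in W^\perp$. A partition of unity in the variable $t$ of the coordinates $y=e^{tA}\omega$ gives a function $\psi\in C_c^\infty(E)$, supported in $|y|>R_0$, with
\[
\sum_{j\ge1}\psi(e^{-jA}y)=1\qquad\text{for }0<|y|\le R_0.
\]
Let $\chi\in C_c^\infty(E^\perp)$ be equal to $1$ on a ball around zero that contains $F(\supp\psi)$. For $y\in E$ and $z\in E^\perp$, put
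\[
\phi_j(y+z):=\psi(e^{-jA}y)\,\chi(e^{\lambda_pj}z)\;\xi\cdot F(y).
\]
Each $\phi_j$ vanishes near zero. If $z=F(y)$, then $|e^{\lambda_pj}z|\le|F(e^{-jA}y)|$, so the factor $\chi$ is $1$ wherever the factor $\psi$ is nonzero. Therefore $\sum_{j\ge1}\phi_j(x)=\xi\cdot x$ on $\cM$.

By the equivariance of $F$, we have $\phi_j=(e^{jA^\top}\xi)\cdot(H\circ L_j)$ with the fixed smooth, compactly supported map $H(y+z):=\psi(y)\chi(z)F(y)$ and
\[
L_j(y+z):=e^{-jA}y+e^{\lambda_pj}z,\qquad\norm{L_j}=e^{\lambda_pj},\qquad\det L_j=e^{(N\lambda_p-\vartheta_p)j}.
\]
A change of variables in the Fourier integral yields
\[
\norm{\phi_j}_{H^{\sigma-1}}\le Ce^{-\lambda j}\norm{L_j}^{\sigma-1}(\det L_j)^{-1/2}=Ce^{(\Lambda_p-\lambda)j}.
\]
So the series converges in $H^{\sigma-1}$ and in $C^1$. With $\zeta\in C_c^\infty(\R^N)$ equal to $1$ on $B_{R_0}$, the function $\zeta(x)\,\xi\cdot x-\sum_j\phi_j(x)$ belongs to $H^{\sigma-1}$, vanishes on $\cM$ and has gradient $\xi$ at zero.
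\end{proof}

\section{Two convergence results for the infinite time horizon}\label{sec:conv}
We return to the original coordinates. We say that the method \emph{converges uniformly in time} if there are $C,\eta_0>0$ such that
\begin{align}\label{eq:uniform}
\sup_{t\ge0}|\bx_s(t;y)-\varphi_t(x_0)|\le C\big(\epsilon(s)+|y-x_0|\big)
\end{align}
for all surrogates $s$, all $x_0\in\cA$ and all $y\in\R^N$ with $\epsilon(s)+|y-x_0|\le\eta_0$. By Lemma \ref{lem:limit}, the case $y=x_0$ gives the estimate of \cite[Theorem 6]{EH} with constants independent of $T$. The decisive matrix is
\begin{align}\label{eq:Ainf}
A_\infty:=Dh_{s_\infty}(0)=A+\tfrac12G(0)\big(D^2v(0)-D^2s_\infty(0)\big).
\end{align}
Since $\tilde v-s_\infty\in\cN$, Proposition \ref{prop:hess} shows that $A_\infty=A$ on $W$. The first of two lemmas is a standard perturbation argument.

\begin{lemma}\label{lem:stable}
If $A_\infty$ is Hurwitz, then the method converges uniformly in time. If zero is a center of $s$, the trajectories $\bx_s$ in \eqref{eq:uniform} also tend to zero exponentially.
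\end{lemma}
\begin{proof}
Choose an inner product and $\alpha>0$ with $\langle A_\infty x,x\rangle_*\le-2\alpha|x|_*^2$. By Lemma \ref{lem:limit}, there is $\rho>0$ such that $\norm{Dh_s(x)-A_\infty}_*\le\alpha$ for $|x|_*\le2\rho$ whenever $\epsilon(s)$ is small. On this ellipsoid,
\begin{align}\label{eq:contr}
\langle h_s(x)-h_s(x'),x-x'\rangle_*\le-\alpha|x-x'|_*^2.
\end{align}
Choose $T$ with $|\varphi_t(x_0)|_*\le\rho$ for all $t\ge T$ and $x_0\in\cA$. Put $\eta:=\epsilon(s)+|y-x_0|$ and $\Delta(t):=|\bx_s(t;y)-\varphi_t(x_0)|_*$. We have $|h-h_s|\le C\eta$ on $\cT$, and the $h_s$ are uniformly Lipschitz on bounded sets. For small $\eta$, Gr\"onwall's lemma gives $\Delta\le C\eta$ on $[0,T]$. For $t\ge T$, \eqref{eq:contr} gives $\frac{\mathrm d}{\mathrm dt}\Delta^2\le-2\alpha\Delta^2+C\eta\Delta$ as long as $\Delta\le\rho$. Thus $\Delta\le C\eta<\rho$ for all times if $\eta$ is small. If zero is a center, then $h_s(0)=0$, and \eqref{eq:contr} with $x'=0$ gives the decay.
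\end{proof}

\noindent We call a matrix \emph{unstable} if it has an eigenvalue with positive real part. A trajectory is \emph{$\rho$-trapped} if it exists for all $t\ge0$ and eventually stays in $\overline B_\rho$. If $\bx_s(\cdot\,;y)$ is not $\rho$-trapped, the left-hand side of \eqref{eq:uniform} is at least $\rho$, where blow-up counts as infinite error.

Instability alone does not exclude that all of $\cA$ lies in a stable manifold of $h_s$, as it does for $s_\infty$. Part (b) below excludes this for generic sets and all choices of centers at once. It rests on a dimension count in the spirit of \cite{Sontag}.

\begin{lemma}\label{lem:unstable}
For each $d\ge1$ there is a generic set $\mathcal G\subset C^\infty(\mathbb B,\Omega)$, depending only on the OCP and the kernel, with the following property. If $\cA$ is any compact set for which $A_\infty$ is unstable, then there are $\rho,\epsilon_0>0$ such that every surrogate with $\epsilon(s)\le\epsilon_0$ satisfies:
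\begin{enumerate}
\item[(a)] For almost every $y\in\R^N$, the trajectory $\bx_s(\cdot\,;y)$ is not $\rho$-trapped. In particular, the method does not converge uniformly in time.
\item[(b)] If $\cA\supset\varphi_\tau(a(\eta\mathbb B))$ for some $a\in\mathcal G$, $\tau\in\mathbb N_0$ and $\eta\in(0,1]$, then there is $x_0\in\cA$ for which $\bx_s(\cdot\,;x_0)$ is not $\rho$-trapped.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with a cone estimate. Let $L$ be unstable. Split $\R^N=E^+\oplus E^-$ according to the eigenvalues with positive and nonpositive real part. There are $\beta>0$ and an inner product for which the splitting is orthogonal, $\langle Lx,x\rangle_*\ge5\beta|x|_*^2$ on $E^+$ and $\langle Lx,x\rangle_*\le\beta|x|_*^2$ on $E^-$. Let $\mathcal O_L:=\{L'\mid\norm{L'-L}_*<\beta\}$.

Consider two $C^1$ vector fields $h_1,h_2$ whose Jacobians on $\overline B_\rho$ lie in $\mathcal O_L$, and one trajectory of each that stays in $\overline B_\rho$ for all $t\ge0$. Their difference solves $\dot{\mathbf w}=L'(t)\mathbf w+\mathbf b(t)$ with $L'(t)\in\mathcal O_L$ and $|\mathbf b(t)|_*\le b_0:=\max_{\overline B_\rho}|h_1-h_2|_*$. For $\Theta:=|\mathbf w^+|_*^2-|\mathbf w^-|_*^2$ we get
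\[
\tfrac12\dot\Theta\ge4\beta|\mathbf w^+|_*^2-2\beta|\mathbf w^-|_*^2-b_0|\mathbf w|_*=3\beta\Theta+\beta|\mathbf w|_*^2-b_0|\mathbf w|_*\ge3\beta\Theta-\frac{b_0^2}{4\beta}.
\]
Since $\Theta$ is bounded, $\Theta(0)\le b_0^2/(12\beta^2)$, and so
\begin{align}\label{eq:cone}
|\mathbf w^+(0)|_*\le|\mathbf w^-(0)|_*+b_0/\beta.
\end{align}

Next, cover the unstable matrices by countably many sets $\mathcal O_L$. Fix one of them, a rational $\rho>0$ and integers $n,m$. Let $\Gamma$ consist of all $(X,z_1,\dots,z_m)$ such that $X$ is an $n$-tuple of distinct points of $\Omega$, $Dh_{s_X}(\overline B_\rho)\subset\mathcal O_L$, and each $\bx_{s_X}(t;z_j)$ stays in $\overline B_\rho$ for all $t\ge0$. The representers of values and first derivatives are Lipschitz functions of the center, because $\mathcal H_k$ embeds into $C^2$. Their Gram matrix is invertible, so $X\mapsto s_X\in\mathcal H_k$ is locally Lipschitz. By \eqref{eq:cone}, $\Gamma$ is a locally Lipschitz graph over a subset of $\R^{nN}\times(E^-)^m$.

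For $T\in\mathbb N$, the backward flow $(X,z)\mapsto\bx_{s_X}(-T;z)$ is locally Lipschitz where it is defined. Let $\mathcal E\subset\R^{mN}$ be the set of all $(y_1,\dots,y_m)$ whose trajectories are $\rho$-trapped for a common $n$-tuple $X$ with $Dh_{s_X}(\overline B_\rho)\subset\mathcal O_L$. Then $\mathcal E$ is a countable union of Lipschitz images of bounded subsets of $\R^{nN+m(N-1)}$. We take $m=nN+1$, so that this dimension is $mN-1$. Each image lies in a compact null set, and hence $\mathcal E$ is meagre. The same argument with $X$ fixed and $m=1$ shows that the $\rho$-trapped initial states of one such $s_X$ form a null set.

For $\tau\in\mathbb N_0$ and rational $\eta\in(0,1]$, fix distinct points $\theta_1,\dots,\theta_m\in\eta\mathbb B$. The map $a\mapsto(\varphi_\tau(a(\theta_j)))_{j}$ is continuous and open, so the preimage of $\mathcal E$ is meagre. Let $\mathcal G$ be the complement of the union of these preimages over the countably many choices of $\mathcal O_L,\rho,n,\tau,\eta$.

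Finally, let $A_\infty$ be unstable. Choose $\mathcal O_L\ni A_\infty$ from the cover and a rational $\rho>0$ with $Dh_{s_\infty}(\overline B_\rho)\subset\mathcal O_L$. By Lemma \ref{lem:limit}, the same inclusion holds for all surrogates with small $\epsilon(s)$. This gives (a) and (b).
\end{proof}

\noindent We can now state the first convergence result. It holds for every compact $\cA$ and does not need Assumption \ref{ass:lin}.

\begin{theorem}\label{thm:crit}
Let Assumptions \ref{ass:ocp} and \ref{ass:kernel} hold.
\begin{enumerate}
\item[(a)] If $W=\R^N$, then the method converges uniformly in time.
\item[(b)] If $W\ne\R^N$, then there is an OCP that satisfies Assumption \ref{ass:ocp} with the same $\Omega$ and the same closed loop $h$, and whose matrix $A_\infty$ is unstable. It is obtained by changing $f,g,r$ in an arbitrarily small ball around zero and adding $N$ inputs that act only in this ball.
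\end{enumerate}
\end{theorem}
\begin{proof}
In case (a) we have $A_\infty=A$, and Lemma \ref{lem:stable} applies. For (b), we add to the VF a large term that the data hardly see. We then design the cost by inverse optimality, an idea that goes back to \cite{Kalman}.

Let $\Pi$ be the orthogonal projection onto $W^\perp$. By \eqref{eq:inv}, $\Pi A=\Pi A\Pi$, and $A_1:=\Pi A|_{W^\perp}$ is Hurwitz. On $W^\perp$, let $S\succ0$ solve $A_1^\top S+SA_1=-I$ and put $Y:=\frac34S^{-2}$. Then $2\tr A_1=-\tr S^{-1}$, so $\tr(A_1+YS)=\frac14\tr S^{-1}>0$. We extend $S$ and $Y$ by zero on $W$ and obtain
\begin{align}\label{eq:SY}
A^\top S+SA=-\Pi,\qquad SYS=\tfrac34\Pi,\qquad A+YS\text{ is unstable}.
\end{align}

Fix $\rho\le\frac12$ with $\overline B_{2\rho}\subset\Omega$, and let $K$ be large. By Proposition \ref{prop:hess}, there is $e\in\cN$ with $D^2e(0)=2S$. Then $e=O(|x|^2)$ and $\nabla e\cdot h=-|\Pi x|^2+o(|x|^2)$. Let $\zeta(x):=\zeta_0(n^{-1}\log(1/|x|))$, where $\zeta_0:\R\to[0,1]$ is smooth, equals $0$ on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. This cutoff is $1$ near zero, vanishes for $|x|\ge e^{-n}$ and satisfies $|x||\nabla\zeta|\le C/n$. For large $n$, the function $K\zeta e\in\cN$ is therefore supported in $B_\rho$ and satisfies $\nabla(K\zeta e)\cdot h\le\frac c4|x|^2$.

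By mollifying and correcting the Taylor polynomial at zero, we approximate $K\zeta e$ in $\mathcal H_k$ by some $\psi\in C_c^\infty(B_\rho)$ with the same derivatives up to order two at zero. Since $|\nabla(\psi-K\zeta e)(x)|\le C\norm{\psi-K\zeta e}_k|x|$, we can achieve
\begin{align}\label{eq:psi}
\norm{\psi-K\zeta e}_k\le1\qquad\text{and}\qquad\nabla\psi\cdot h\le\tfrac c2|x|^2.
\end{align}
Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, where $\chi_1=0$ on $B_\rho$, $\chi_1=1$ outside $B_{2\rho}$, $\supp\chi_2\subset B_\rho$ and $\chi_2(0)=1$. Define
\begin{gather*}
v_1:=v+\psi,\qquad g_1:=\big[\chi_1g,\ \chi_2(Y/K)^{1/2}\big],\qquad R_1:=\diag(R,I),\qquad G_1=\chi_1^2G+\chi_2^2Y/K,\\
f_1:=h+\tfrac12G_1\nabla v_1,\qquad r_1:=-\nabla v_1\cdot h-\tfrac14\nabla v_1^\top G_1\nabla v_1.
\end{gather*}
On $\Omega\setminus B_{2\rho}$ we have $f_1=f$ and $r_1=r$, and we extend them by these functions to $\R^N$. By construction, $v_1$ solves the new HJB equation on $\Omega$ with closed loop $h$.

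We check the lower bound for $r_1$. Outside $B_\rho$, \eqref{eq:HJB} gives $r_1\ge r$. On $B_\rho\setminus\supp\chi_2$, \eqref{eq:psi} gives $r_1\ge\frac c2|x|^2$. Near zero, \eqref{eq:SY} and the inequality $(a+b)^2\le\frac43a^2+4b^2$ give
\[
r_1\ge c|x|^2+K|\Pi x|^2-\frac1K\big|Y^{1/2}(KS+P)x\big|^2-o(|x|^2)\ge\Big(c-\frac{4\norm Y\norm P^2}K\Big)|x|^2-o(|x|^2),
\]
with a remainder independent of $\chi_2$. So $r_1\ge\frac c2\min\{1,|x|^2\}$ if $K$ is large and the support of $\chi_2$ is then chosen small.

Next, $v_1$ is the new VF on $\Omega$. Along a controlled trajectory, the sum of $v_1(\bx(t))$ and the cost up to time $t$ is nondecreasing. In $\Omega$ this follows from \eqref{eq:square} for the new data, and outside $\overline B_{2\rho}$ from Bellman's principle for the old problem. If the total cost is finite, then $\bx(t_i)\to0$ along a sequence $t_i\to\infty$. Hence the cost is at least $v_1(\bx(0))$, and the feedback of $v_1$ attains this value.

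The set $\cT$ is unchanged. The new limit surrogate is $s_\infty$ plus the projection of $\psi$ onto $V_\cT$. By \eqref{eq:psi}, this projection has norm at most $1$, since $K\zeta e\in\cN$. Its Hessian is thus bounded independently of $K$, and the matrix \eqref{eq:Ainf} of the new problem is
\[
A+\frac1{2K}Y\big(2KS+O(1)\big)=A+YS+O(1/K).
\]
For large $K$, it is unstable by \eqref{eq:SY}.
\end{proof}

\noindent The second result answers the question from the introduction.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:ocp}--\ref{ass:lin} hold, and let $\cA$ be $p$-rich and $p$-thin. This is the case with $p=d+1$ if $\cA=a(\eta\mathbb B)$ with $1\le d<N$, generic $a$ and sufficiently small $\eta>0$. Then the method converges uniformly in time for every OCP that satisfies Assumption \ref{ass:ocp} with the given $\Omega$ and $h$ if and only if
\[
\lambda_N\le(\nu-1)\lambda_p+\frac12\sum_{i=1}^p(\lambda_p-\lambda_i).
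\]
Sufficiency needs only richness, and necessity needs only thinness.
\end{theorem}
\begin{proof}
All these problems share $\cT$ and hence $W$. If $\cA$ is $p$-rich and $\lambda_N\le\Lambda_p$, then $W=\R^N$ by Theorem \ref{thm:W}, and Theorem \ref{thm:crit}(a) applies. If $\cA$ is $p$-thin and $\lambda_N>\Lambda_p$, then $W\ne\R^N$. Theorem \ref{thm:crit}(b) and Lemma \ref{lem:unstable}(a) then give a problem for which \eqref{eq:uniform} fails. The statement on patches is Lemma \ref{lem:generic}(b).
\end{proof}

\noindent For a generic set $a(\mathbb B)$ that is not small, Lemma \ref{lem:generic} shows that $\lambda_N\le\Lambda_{d+1}$ remains sufficient. If $2d+2\le N$, then $\lambda_N\le\Lambda_{2d+2}$ is necessary.

\section{A model problem with the Wendland kernel}\label{sec:model}
The problem in Theorem \ref{thm:crit}(b) is designed to fail. We now show that the threshold also appears in a plain linear-quadratic problem, and without perturbing the initial state.

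\subsection*{The gain selected by a radial kernel}
On $W^\perp$, the Hessian of $s_\infty$ is selected by the kernel. It can be computed in the limit where the initial states are moved towards the target along the flow.

\begin{proposition}\label{prop:tail}
Let Assumptions \ref{ass:ocp} and \ref{ass:kernel} hold with $2<\nu\le3$, and let $k(x,y)=\Phi(|x-y|^2)$ with $\Phi\in C^2([0,\infty))$. Let $s_\infty^\tau$ be the limit surrogate for the initial states $\varphi_\tau(\cA)$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Then, as $\tau\to\infty$,
\[
\tfrac12D^2s_\infty^\tau(0)\longrightarrow P-\Pi P\Pi+\frac{\kappa\tr((I-\Pi)P)}{2+\kappa\dim W}\,\Pi,\qquad\kappa:=1-\frac{\Phi'(0)^2}{\Phi(0)\Phi''(0)}.
\]
\end{proposition}
\begin{proof}
The spaces $V_{\varphi_\tau(\cT)}$ decrease, so the projections $s_\infty^\tau$ converge in $\mathcal H_k$ to an element $\hat s$ of their intersection. Let $\hat P:=\frac12D^2\hat s(0)$. We have $\hat s(0)=0$, and $(\hat P-P)W=0$ by \eqref{eq:inv} and Proposition \ref{prop:hess}. It remains to find $\Pi\hat P\Pi$.

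The sets $\varphi_\tau(\cT)$ shrink to $\{0\}$. Hence $\langle\hat s,\cdot\rangle_k$ is a distribution in $H^{-\sigma}$ supported at zero. Its Fourier transform is a polynomial of degree less than $\nu\le3$, and so
\[
\langle\hat s,e\rangle_k=c_0e(0)+c_1\cdot\nabla e(0)+\tr(ZD^2e(0))
\]
with a symmetric matrix $Z$. This functional vanishes on $\cN$, so $\Pi Z\Pi=0$ by Proposition \ref{prop:hess}. Inserting $e=k(x,\cdot)$ gives
\[
\hat s(x)=c_0\Phi(|x|^2)+2\Phi'(|x|^2)(\tr Z-c_1\cdot x)+4\Phi''(|x|^2)\,x^\top Zx.
\]
From $\hat s(0)=0$ we get $c_0=-2\Phi'(0)\tr Z/\Phi(0)$. The quadratic terms then yield $\hat P=2\Phi''(0)\big(\kappa\tr(Z)I+2Z\big)$. Here $\Phi''(0)>0$, because $12\Phi''(0)$ is the squared norm of the functional $e\mapsto\partial_1^2e(0)$. Consequently,
\[
\Pi\hat P\Pi=2\Phi''(0)\kappa\tr(Z)\,\Pi,\qquad\tr((I-\Pi)P)=\tr((I-\Pi)\hat P)=2\Phi''(0)(2+\kappa\dim W)\tr Z.
\]
The factor $2+\kappa\dim W$ is nonzero, since the left-hand trace is positive if $W\ne\{0\}$. Eliminating $\tr Z$ proves the claim.
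\end{proof}

\subsection*{A linear-quadratic model problem}
For $N=3$ and a parameter $q>3$, consider
\begin{gather*}
\min_\bu\int_0^\infty\bx_1^2+4\bx_2^2+q\,\bx_3^2+|\bu|^2\,\mathrm dt\\
\text{subject to }\dot\bx_1=\bu_1,\quad\dot\bx_2=\bu_2,\quad\dot\bx_3=\bx_3+\bu_3.
\end{gather*}
The VF is $x^\top Px$ with $P=\diag(1,2,1+\sqrt{1+q})$, and $A=-\diag(1,2,\sqrt{1+q})$. We use the kernel of \cite{EH} with an arbitrary width $1/\gamma$. With $\varrho=\gamma|x-y|$, it is
\[
k(x,y)=(1-\varrho)_+^6(35\varrho^2+18\varrho+3)=3-28\varrho^2+210\varrho^4+O(\varrho^5).
\]
Hence $\nu=\frac52$, $\Lambda_2=\frac72$ and $\kappa=1-\frac{28^2}{3\cdot420}=\frac{17}{45}$. Assumptions \ref{ass:ocp}--\ref{ass:lin} hold with $\Omega=\R^3$, and so do the hypotheses of \cite[Theorem 6]{EH}.

\begin{proposition}\label{prop:model}
Fix $q>3$ and $\gamma>0$. Let $a\in C^\infty([-1,1],\R^3)$ be generic, let $\eta>0$ be sufficiently small, and let $\cA=e^{\tau A}a([-\eta,\eta])$.
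\begin{enumerate}
\item[(a)] If $q\le45/4$, then the method converges uniformly in time for every $\tau\ge0$.
\item[(b)] If $q>45/4$, then for every sufficiently large integer $\tau$ there are $\rho,\epsilon_0>0$ with the following property. Every surrogate with $\epsilon(s)\le\epsilon_0$ has a trajectory that starts in $\cA$ and is not $\rho$-trapped. In particular,
\[
\sup_{t\ge0,\ x_0\in\cA}|\bx_s(t;x_0)-\varphi_t(x_0)|\ge\rho.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:generic}, Theorem \ref{thm:W} and \eqref{eq:inv}, we have $W=E_{\le7/2}$ for all $\tau$. This is $\R^3$ exactly if $q\le45/4$, and then Theorem \ref{thm:crit}(a) applies. Otherwise $W=\R^2\times\{0\}$, and Proposition \ref{prop:tail} gives
\[
\tfrac12D^2s_\infty^\tau(0)\to\diag\big(1,2,\tfrac{51}{124}\big),\qquad A_\infty\to\diag\big(-1,-2,\tfrac{73}{124}\big).
\]
So $A_\infty$ is unstable for large $\tau$, and Lemma \ref{lem:unstable}(b) applies.
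\end{proof}

\noindent In case (b), the estimate of \cite[Theorem 6]{EH} holds for each finite $T$ and is false for $T=\infty$. Neither smaller tolerances nor another rule for selecting the centers in $\cT(\cA)$ restores it.

\section{Conclusion}\label{sec:concl}
For smooth nondegenerate problems and Sobolev kernels, exact Hermite data on $\cT(\cA)$ determine the gain at the target on the subspace $W$. For the linearizable closed loops and small generic patches considered here, $W$ is cut out of the spectrum by the threshold $\Lambda_{d+1}$. A low-dimensional set of initial states therefore has a price, which is a bound on the stiffness of the closed loop. Above the threshold, a particular problem may still be stabilized, but the data no longer guarantee it.

The analysis also suggests a remedy that needs no Riccati equation. If $\cA$ contains the segment from $0$ to $w$, then $w\in W$, and by \eqref{eq:inv} all $A^jw$ lie in $W$. So a single segment in the direction of a cyclic vector of $A$ gives convergence uniformly in time for every $\nu>2$. The sets in the experiments of \cite{EH} contain segments that end at zero. They are not generic in our sense, so the failure shown here does not contradict those experiments.

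We have treated only the unstructured surrogate of \cite{EH}, and we have not quantified how small the tolerances must be. For generic sets that are not small, the exact threshold between $\Lambda_{d+1}$ and $\Lambda_{2d+2}$ remains open.

\end{document}
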